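# Instance-optimal multi-source domain adaptation and its unlabeled sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to combine several source tasks optimally when the target task has no labels. Our point of comparison is the best learner that knows the marginal distributions of all tasks. Consider a binary class of VC-dimension $d$, $k$ sources with $m$ labels each, and any guarantee on the expected target error that is Lipschitz in the errors and disagreements of the hypotheses. We give a learner, not computationally efficient, that matches this ideal on every tuple of marginals. For fixed additive accuracy and Lipschitz constant it needs no extra labels and $O(d+km^2)$ unlabeled examples per task. We also show that some classes require $\Omega(d+km^2/\log(km))$ unlabeled examples, provided that $2\le m\le d/2$ and $d\ge C\log(km)$. Unlabeled data therefore remain useful long after all discrepancies have been estimated.

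## 1 Introduction

A learner without labels for its *target* task has to borrow them from related *source* tasks, and with several sources it must decide how to combine them. The standard theory [4, 24] analyses one way of doing so, which is to minimise a weighted sum of the training errors. Besides these errors, its bounds contain an unobservable compatibility term $\lambda$, discrepancies between the marginal distributions, and a complexity term. Pentina and Lampert [18] proved such a bound uniformly in the weights, so that the weights can be tuned on the data. In these results unlabeled data serve to estimate discrepancies. For $k$ sources and VC-dimension $d$, about $d+\log k$ unlabeled examples per task are enough for that.

The question behind this line of work is how to combine the sources optimally. Minimising an upper bound does not answer it, because neither the bound nor the form of the algorithm has to be the best one for the marginals at hand. We therefore consider the best guarantee that *any* learner could give if it were told all marginals exactly. Can a learner that only sees samples attain this guarantee for all marginals at once, and how many unlabeled examples does it need?

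We show that it can, for every guarantee in expectation that is Lipschitz in the errors and disagreements of the hypotheses. This covers guarantees of the form given in [4, 18]. With $m$ labels per source and at fixed accuracy, $O(d+km^2)$ unlabeled examples per task suffice. The same examples also suffice to estimate the optimal guarantee before any label is collected. In the worst case over classes this number is tight up to a factor $\log(km)$, as long as $2\le m\le d/2$ and $d\ge C\log(km)$. In particular, the unlabeled sample size *per task* has to grow almost linearly with the number of sources.

Learning with a known marginal goes back to [8]. It was used as an idealisation of semi-supervised learning in [5] and as a point of comparison in [12]. The closest work in spirit is that of Dughmi and Pour [13, 14]. They study instance-optimality for realisable learning without distribution shift, and they also encounter a quadratic cost caused by collisions. Lower bounds for unlabeled data under covariate shift, in terms of the domain size, appear in [6]. Our learner solves a transductive game, an idea taken from [15, 2].

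The analysis requires a sampling theorem like those for dense constraint satisfaction problems [1, 19]. For fixed arity the optimal rate $n^{-1/2}$ was recently obtained in [3, 7, 16]. Here the arity is the number of labels, so the dependence on it is what matters. Polynomial dependence is known [9, 10], and the bound of [10] is quartic. We obtain the quadratic dependence, which our lower bound matches, from the observation that a learner with a Lipschitz guarantee can afford to add noise to its own labels.

## 2 Main result

The tasks are indexed by $I=\{1,\dots,k,T\}$, where $T$ is the target. Task $i$ is a distribution $P_i$ over $\mathcal X\times\{-1,1\}$ with marginal $D_i$. We write $\mathbf P=(P_i)_{i\in I}$ and $\mathbf D=(D_i)_{i\in I}$. The set of all $\mathbf P$ with marginals $\mathbf D$ is denoted by $\mathcal P(\mathbf D)$, so labels may be noisy.

For every task the learner receives a sample $S_i^u$ of $n$ i.i.d. points from $D_i$. For source $i$ it also receives the labels of the first $m_i$ points, where $1\le m_i\le n$. We put $M=\sum_i m_i$ and $m=\max_i m_i$.

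Let $\mathcal H$ be a class of VC-dimension $d\ge1$ and let $\mathrm{er}_i(h)=P_i(h(x)\ne y)$. Predictors may be randomised and need not belong to $\mathcal H$. For a learner $\mathcal A$, we denote by $\mathbf E\,\mathrm{er}_T(\mathcal A)$ the probability, over all randomness, that it mislabels a fresh target example. The letters $c$ and $C$ stand for positive universal constants.

**Benchmarks.** Without target labels, any guarantee has to refer to an unobservable quantity, and we leave its choice open. Let $\mathcal G$ consist of the functions $[\![h(x)\ne y]\!]$ and $[\![h(x)\ne h'(x)]\!]$ for $h,h'\in\mathcal H$, and define

$$\|\mathbf P-\mathbf P'\|=\max_{i\in I}\sup_{g\in\mathcal G}\big|\mathbf E_{P_i}g-\mathbf E_{P_i'}g\big|. \tag{1}$$

A *benchmark* with constant $L\ge1$ is a real function $\Phi$ with $|\Phi(\mathbf P)-\Phi(\mathbf P')|\le L\|\mathbf P-\mathbf P'\|$. For measurability we assume that $\mathcal H$ is countable and that $\Phi$, evaluated at empirical distributions, is a measurable function of the sample. Our main example, with $L=2$, is

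$$\bar\lambda=\frac1k\sum_{i=1}^k\lambda_{Ti},\qquad \lambda_{Ti}=\inf_{h\in\mathcal H}\big(\mathrm{er}_T(h)+\mathrm{er}_i(h)\big). \tag{2}$$

Weighted means, the maximum and the median of the $\lambda_{Ti}$ are benchmarks as well. So is the optimised population form of the bound in [18], with $L=5$:

$$\inf_{h,\alpha}\ \sum_{i=1}^k\alpha_i\Big(\mathrm{er}_i(h)+d_{h,\mathcal H}(D_i,D_T)+\lambda_{Ti}\Big)+\gamma\sqrt{\textstyle\sum_i\alpha_i^2/m_i}. \tag{3}$$

Here $\alpha$ ranges over convex weights, $\gamma\geq0$ is fixed, and $d_{h,\mathcal H}(D,D')=\sup_{h'}|D(h\ne h')-D'(h\ne h')|$ is the disparity discrepancy [23].

An *informed* learner receives the same labeled examples and may in addition depend on $\mathbf D$ in any way. The best guarantee available for the marginals $\mathbf D$ is

$$R^*(\mathbf D)=\inf_{\mathcal A\text{ informed}}\ \sup_{\mathbf P\in\mathcal P(\mathbf D)}\big(\mathbf E\,\mathrm{er}_T(\mathcal A)-\Phi(\mathbf P)\big). \tag{4}$$

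An informed learner can draw unlabeled examples itself, so no amount of unlabeled data leads to a better guarantee.

**The pool learner.** The unlabeled points $(x_{ij})_{i\in I,\,j\le n}$ define a finite zero-sum game.

1. An adversary chooses labels $y\in\{-1,1\}^{I\times[n]}$. Let $\widehat{\mathbf P}_y$ be the resulting tuple of empirical distributions.
2. For every source, a uniformly random tuple of $m_i$ distinct indices is drawn and revealed together with its labels.
3. The player is given a uniformly random index $j$ and predicts $y_{Tj}$.

The value of the game is

$$\widehat R=\min_{\text{randomised strategies}}\ \max_y\Big(\Pr\{\text{mistake}\}-\Phi(\widehat{\mathbf P}_y)\Big). \tag{5}$$

This is a finite linear program that depends on the unlabeled data only. To label a test point $x$, the *pool learner* substitutes $x$ for the last point of $S_T^u$ and shuffles each sample. It then plays the optimal strategy of least Euclidean norm, using the positions of its labeled examples and of $x$.

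**Theorem 1.** *Let $\Phi$ be a benchmark with constant $L$. For all marginals $\mathbf D$ and all $\mathbf P\in\mathcal P(\mathbf D)$, the pool learner $\mathcal A$ satisfies*

$$\mathbf E\,\mathrm{er}_T(\mathcal A)\le\Phi(\mathbf P)+R^*(\mathbf D)+A+B, \tag{6}$$

*where*

$$A=CL\sqrt{\frac{d+\ln(k+1)}{n}},\qquad B=C\left(\frac{L\,M\,m}{n}\right)^{1/3}. \tag{7}$$

*Moreover, with probability at least $1-\delta$ over the unlabeled samples,*

$$|\widehat R-R^*(\mathbf D)|\le A+B+L\sqrt{\frac{\ln(2/\delta)}{2n}}. \tag{8}$$

**Corollary 1.** *Let $0<\varepsilon<1$ and $n\ge CL^5k(d+\ln(k+1))^2/\varepsilon^7$. Then, whatever the numbers of labels $m_i\le n$, inequality (6) holds with $\varepsilon$ in place of $A+B$.*

**Discussion.** Suppose that some algorithm guarantees $\mathbf E\,\mathrm{er}_T\le\Phi(\mathbf P)+R(\mathbf D)$ for some function $R$ of the marginals. It may weight sources or single examples, learn a representation, or be designed for one particular $\mathbf D$. By (6), the pool learner has the same guarantee up to $A+B$, with the same leading constants and the same labels. By (8), the best such $R(\mathbf D)$ can be estimated from unlabeled data.

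The term $A$ is the familiar cost of estimating discrepancies. The term $B$ pays for everything else that the marginals can reveal, and it does not depend on $\mathcal H$. Both vanish as $n$ grows with the labels held fixed. When all $m_i$ equal $m$, we have $A+B\le\varepsilon$ as soon as

$$n\ge C\left(\frac{L^2(d+\ln(k+1))}{\varepsilon^2}+\frac{Lkm^2}{\varepsilon^3}\right). \tag{9}$$

Definition (4) allows noisy labels, whereas [18] assumes deterministic ones. For $\Phi=\bar\lambda$ and countable $\mathcal X$ this does not change $R^*$. Indeed, an informed learner can give repeated points of a source the label of their first occurrence. Its data are then distributed as under random deterministic labelings, drawn independently at every point. Since $\bar\lambda$ is concave in $\mathbf P$, its mean under these labelings is at most $\bar\lambda(\mathbf P)$.

The result is statistical: the program (5) has exponential size. The benchmark must be fixed in advance, and (6) holds in expectation. We do not know whether the power of $\varepsilon$ in the second term of (9) is optimal.

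## 3 Lower bounds

**Instances.** In this section all sources have $m$ labels unless stated otherwise. The hard instances use parity functions, and the target is a single point $x_T$. Two source points that differ by $x_T$ reveal its label. Each source has two halves, and the pairs found in them give opposite answers. In one half these pairs come from typical points and can be trusted. In the other they all come from a set of small mass, whose labels are wrong. Deciding which half is which is as hard as estimating the support size of a distribution, and we use the moment-matching method developed for that problem [21, 22].

**Theorem 2.** *Let $m\ge2$, $km\ge C$ and $d\ge C\ln(km)$, and let $\mathcal H$ be the class of parities on $\mathbb F_2^d$. There is a family of instances $\mathbf P$, with deterministic labels and all $\lambda_{Ti}\le0.01$, that has the following properties.*

*(a) For the marginals $\mathbf D$ of every instance, some informed learner with $m$ labels per source satisfies $\mathbf E\,\mathrm{er}_T\le5\bar\lambda+0.01$ on all of $\mathcal P(\mathbf D)$.*

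*(b) Every learner with $n\le c\,km^2/\ln(km)$ examples per task has $\mathbf E\,\mathrm{er}_T\ge0.49$ on some instance, even if it receives up to $d/2$ labels per source.*

**Results.** Take $\Phi=\bar\lambda$. Let $n^*(k,m,d)$ be the least $n\ge m$ such that every class of VC-dimension $d$ has a learner with $\mathbf E\,\mathrm{er}_T\le\bar\lambda+R^*(\mathbf D)+1/20$ for all $\mathbf D$ and all $\mathbf P\in\mathcal P(\mathbf D)$.

**Corollary 2.** *If $2\le m\le d/2$ and $d\ge C\ln(km)$, then*

$$c\left(d+\frac{km^2}{\ln(km)}\right)\le n^*(k,m,d)\le C\,(d+km^2). \tag{10}$$

For $m=2$ and $d$ of order $\log k$, all discrepancies can be estimated from $O(\log k)$ examples per task, while optimal adaptation needs $\Omega(k/\log k)$. For $m=\lfloor d/2\rfloor$ the requirement reaches $kd^2$ up to a logarithm. By Corollary 1, no label budget makes it larger, apart from the constraint $n\ge m$.

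Theorem 2 also separates the pool learner from bound minimisation. For parities $d_{h,\mathcal H}$ does not depend on $h$, so with one source the algorithm of [18] minimises the training error. Let $m\le d/2$ and suppose that ties are broken using labeled data only. By (b), that algorithm has error at least $0.49$ on some instance, however large $n$ is. The pool learner with $\Phi=5\bar\lambda$ and $n=C(d+m^2)$ has error at most $0.07$ on all of them.

**Noise-free tasks.** The assumption that one $h\in\mathcal H$ labels all tasks exactly is not a Lipschitz condition, and it leads to a different answer. Let $R_0^*(\mathbf D)$ be the least worst-case expected error of an informed learner under this assumption.

**Theorem 3.** *Suppose that all tasks are labeled by the same unknown $h\in\mathcal H$.*

*(a) The pool learner with $\Phi=0$, and with the adversary restricted to labelings by $\mathcal H$, satisfies*
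$$\mathbf E\,\mathrm{er}_T\le R_0^*(\mathbf D)+C\sqrt{dm\ln(2kn)/n}.$$

*(b) Let $k\ge2$, $40\le m\le d/8$ and $n\le dm/200$. For some class of VC-dimension $d$, every learner has $\mathbf E\,\mathrm{er}_T\ge0.49$ on some instance with $R_0^*(\mathbf D)\le0.01$.*

## A Proof

We use three known results. Unless stated otherwise, the variables $\sigma$ are independent uniform signs.

**Lemma 1** (VC bound combined with bounded differences [11]). *If $\widehat{\mathbf P}$ consists of the empirical distributions of $n$ i.i.d. examples per task, then*
$$\mathbf E\|\widehat{\mathbf P}-\mathbf P\|\le C\sqrt{(d+\ln(k+1))/n}.$$
*For any fixed labeled points $z_{ij}$, the same bound holds for $\mathbf E\max_{i\in I}\sup_{g\in\mathcal G}|\frac1n\sum_{j\le n}\sigma_{ij}g(z_{ij})|$.*

**Lemma 2** (Contraction [11]). *For every bounded $V\subset\mathbb R^N$,*
$$\mathbf E\sup_{v\in V}\sum_j\sigma_j|v_j|\le\mathbf E\sup_{v\in V}\sum_j\sigma_jv_j.$$

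Since $\max(p,q)=\frac12(p+q)+\frac12|p-q|$, it follows that over any bounded set of pairs of vectors

$$\mathbf E\sup\sum_j\sigma_j\max(p_j,q_j)\le\mathbf E\sup\sum_j\sigma_jp_j+\mathbf E\sup\sum_j\sigma_jq_j. \tag{11}$$

In Lemmas 3–5, $\psi$ is a measurable $[0,1]$-valued function. Its arguments form groups of sizes $r_i\ge1$, $i\in I$, and it is symmetric within each group. We put $r=\sum_ir_i$ and $\bar r=\max_ir_i$. For a tuple of distributions $\mu=(\mu_i)$, let $F(\mu)$ be the mean of $\psi$ when all arguments are independent and those in group $i$ have law $\mu_i$.

**Lemma 3** (Hoeffding's variance formula [17]). *Draw $b_i\ge r_i$ independent points from each $\mu_i$, and let $U_b$ be the average of $\psi$ over all choices of $r_i$ of these points from every group. There are numbers $V_s\ge0$, independent of $b$ and indexed by the nonzero integer vectors $s$ with $0\le s_i\le r_i$, such that*

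$$\sum_sV_s=\operatorname{Var}\psi\le\frac14,\qquad\operatorname{Var}U_b=\sum_sV_s\prod_{i\in I}\binom{r_i}{s_i}\Big/\binom{b_i}{s_i}. \tag{12}$$

### A.1 A bound that is uniform over weightings of the pool

Define the influence of a point $z$ in group $i$ by

$$c_i^\mu(z)=r_i\Big(\mathbf E_\mu[\psi\mid\text{the first argument of group $i$ is }z]-F(\mu)\Big).$$

**Lemma 4.** *Let the arguments of $\psi$ range over a set $\Omega$ of $4n$ elements, and let $z_1,\dots,z_n\in\Omega$ be distinct. For $0<\beta\le1/2$, let $\mathcal M_\beta$ be the set of tuples of distributions with $\beta/(2n)\le\mu_i(z)\le1/n$ for all $i$ and $z$. Then*

$$\mathbf E\sup_{\mu\in\mathcal M_\beta}\frac1n\sum_{i\in I}\sum_{j=1}^n\sigma_{ij}\,c_i^\mu(z_j)\le\sqrt{\frac{13\,r\,\bar r}{\beta n}}. \tag{13}$$

*Proof.* Let $Y$ be a list with $b_i=2r_i$ points in group $i$, and let $Y+_iz$ be this list with $z$ appended to group $i$. With $U$ the average from Lemma 3, put

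$$\xi_i(z;Y)=(b_i+1)\big(U(Y+_iz)-U(Y)\big).$$

This function does not depend on $\mu$. Let $Y$ be drawn according to $\mu$. A fraction $r_i/(b_i+1)$ of the terms of $U(Y+_iz)$ contain the appended point, so

$$\mathbf E_Y\,\xi_i(z;Y)=c_i^\mu(z). \tag{14}$$

Now draw $z\sim\mu_i$ as well. The value $U(Y+_iz)$ is the average of $U$ over all ways of deleting one point from group $i$. By exchangeability, $\mathbf E[U(Y)U(Y+_iz)]=\mathbf E[U(Y+_iz)^2]$, and hence

$$\mathbf E\,\xi_i^2=(b_i+1)^2\big(\operatorname{Var}U(Y)-\operatorname{Var}U(Y+_iz)\big).$$

In (12), replacing $b_i$ by $b_i+1$ multiplies the term with index $s$ by $1-s_i/(b_i+1)$. Also $\binom{r_i}{s_i}/\binom{2r_i}{s_i}\le2^{-s_i}$. With $|s|=\sum_is_i$, we obtain

$$\sum_i\mathbf E\,\xi_i^2\le\sum_sV_s\,2^{-|s|}\sum_i(2r_i+1)s_i\le3\bar r\sum_sV_s\,|s|\,2^{-|s|}\le\frac{3\bar r}8. \tag{15}$$

Put $v(Y)=\sum_{i,j}\xi_i(z_j;Y)^2$. The lower bound on $\mu_i(z_j)$ and (15) give $\mathbf E_Yv(Y)\le n\bar r/\beta$. Define

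$$Z(Y)=v(Y)^{-1/2}\sum_{i,j}\sigma_{ij}\xi_i(z_j;Y),$$

with $Z(Y)=0$ if $v(Y)=0$. By (14) and the Cauchy–Schwarz inequality,

$$\sum_{i,j}\sigma_{ij}c_i^\mu(z_j)=\mathbf E_Y\big[\sqrt{v(Y)}\,Z(Y)\big]\le\sqrt{n\bar r/\beta}\,\sqrt{\mathbf E_YZ(Y)^2}. \tag{16}$$

We remove the dependence on $\mu$ by the change of measure familiar from PAC-Bayesian bounds. The law of $Y$ has density at most $4^{2r}$ with respect to the uniform law $Q$ on $\Omega^{2r}$. By Jensen's inequality,

$$\mathbf E_YZ^2\le4\ln\mathbf E_Y\,e^{Z^2/4}\le8r\ln4+4\ln\mathbf E_{Y\sim Q}\,e^{Z^2/4}.$$

The right-hand side does not involve $\mu$. For fixed $Y$, the variable $Z(Y)$ is a Rademacher sum whose coefficient vector has norm at most one, so $\mathbf E_\sigma e^{Z^2/4}\le\sqrt2$. Therefore

$$\mathbf E_\sigma\sup_\mu\mathbf E_YZ^2\le8r\ln4+2\ln2\le13r.$$

Together with (16) and Jensen's inequality, this proves (13). □

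### A.2 Sampling with label noise

Let $N_\rho\mu$ be the tuple obtained from $\mu$ by flipping labels with probability $\rho\in(0,1/2]$. For a tuple of marginals $\nu$, define

$$G(\nu)=\sup_{\mu\in\mathcal P(\nu)}\big(F(N_\rho\mu)-\Phi(\mu)\big).$$

Let $\widehat{\mathbf D}_n$ be the tuple of empirical marginals of $n$ i.i.d. points per task.

**Lemma 5.** *We have $\mathbf E\,G(\widehat{\mathbf D}_n)\le G(\mathbf D)+C\Delta_n$, where*

$$\Delta_n=\sqrt{\frac{r\bar r}{\rho n}}+L\sqrt{\frac{d+\ln(k+1)}n}.$$

*Proof.* We compare sample sizes $n$ and $2n$, and then let the sample size grow.

*Step 1: interpolation.* Fix points $x_{ij}$ for $i\in I$ and $j\le2n$. We regard labeled distributions on these points as vectors on $\Omega=[2n]\times\{-1,1\}$. Repeated points cause no difficulty, because $F$ and $\Phi$ depend only on the induced distributions. Draw signs $\sigma_{ij}$ for $j\le n$, set $\sigma_{i,j+n}=-\sigma_{ij}$, and define

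$$\nu_i^t(j)=\frac{1+t\sigma_{ij}}{2n},\qquad0\le t\le1.$$

For i.i.d. points, $\nu^0$ is distributed as $\widehat{\mathbf D}_{2n}$ and $\nu^1$ as $\widehat{\mathbf D}_n$.

Extend $\Phi$ to $\mathbb R^{I\times\Omega}$ by $\inf_{\mu'}(\Phi(\mu')+L\|\cdot-\mu'\|)$, where $\mu'$ ranges over tuples of distributions. Convolution with a narrow smooth kernel preserves the Lipschitz property and changes the function uniformly by as little as we wish. We may therefore assume that $\Phi$ is smooth. Its gradients lie in the bounded set

$$\mathcal W=\{w:\ |\langle w,\eta\rangle|\le L\|\eta\|\text{ for all }\eta\in\mathbb R^{I\times\Omega}\},$$

where $\|\cdot\|$ is the seminorm (1).

Write $\mu_i(j,a)=\nu_i^t(j)\pi_{ij}(a)$, where every $\pi_{ij}$ is a distribution on $\{-1,1\}$. Let

$$\Theta(t,\pi)=F(N_\rho\mu)-\Phi(\mu),\qquad\Gamma(t)=\max_\pi\Theta(t,\pi)=G(\nu^t).$$

The function $\Gamma$ is Lipschitz. Let $t\in(0,1)$ be a point where it is differentiable, and let $\pi$ be a maximiser at $t$. The function $\Gamma-\Theta(\cdot,\pi)$ is nonnegative and vanishes at $t$, so $\Gamma'(t)=\partial_t\Theta(t,\pi)$.

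Put $\tilde\mu=N_\rho\mu$ and $w=\nabla\Phi(\mu)$. Viewing $F$ as a polynomial, the partial derivative of the objective with respect to $\mu_i(j,a)$ is $\gamma_{ij}(a)+r_iF(\tilde\mu)$, where

$$\gamma_{ij}(a)=(1-\rho)\,c_i^{\tilde\mu}(j,a)+\rho\,c_i^{\tilde\mu}(j,-a)-w_i(j,a).$$

Because $\nu_i^t(j)>0$, first-order optimality forces $\pi_{ij}$ to be supported on the maximisers of $\gamma_{ij}$. Using $\sum_j\sigma_{ij}=0$, we get

$$\Gamma'(t)=\frac1{2n}\sum_{i\in I}\sum_{j=1}^{2n}\sigma_{ij}\max_{a\in\{-1,1\}}\gamma_{ij}(a). \tag{17}$$

*Step 2: bounding the derivative.* The noise gives each label conditional probability at least $\rho$, so $\tilde\mu\in\mathcal M_{\rho(1-t)}$. Neither this set nor $\mathcal W$ depends on $\sigma$.

Split (17) into the parts $j\le n$ and $j>n$. Within each part the signs are independent. Bound each part by its supremum over $\mathcal M_{\rho(1-t)}\times\mathcal W$, and remove the maximum by (11). The terms containing $c^{\tilde\mu}$ are then bounded by Lemma 4. The terms containing $w$ are bounded by the definition of $\mathcal W$ and Lemma 1. For almost every $t$ this gives

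$$\mathbf E_\sigma\Gamma'(t)\le C\sqrt{\frac{r\bar r}{\rho(1-t)n}}+CL\sqrt{\frac{d+\ln(k+1)}n}.$$

Integrating over $t$ and averaging over the points yields $\mathbf E\,G(\widehat{\mathbf D}_n)\le\mathbf E\,G(\widehat{\mathbf D}_{2n})+C\Delta_n$. Since $\Delta_{2n}=\Delta_n/\sqrt2$, iteration gives

$$\mathbf E\,G(\widehat{\mathbf D}_n)\le\limsup_{N\to\infty}\mathbf E\,G(\widehat{\mathbf D}_N)+C\Delta_n.$$

*Step 3: the limit.* Fix $\zeta>0$ and let $\psi_\rho$ be $\psi$ averaged over the label flips. Rectangles generate the product $\sigma$-algebra. Hence there are a finite partition of $\mathcal X$ and a $[0,1]$-valued function $\psi'$, depending only on the labels and on the parts containing the points, such that $\max_{\text{labels}}|\psi_\rho-\psi'|$ has mean at most $\zeta$ under $\mathbf D$. Its expected mean under $\widehat{\mathbf D}_N$ is at most $\zeta+r^2/N$, where the second term accounts for repeated indices.

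Since $d$ is finite, there is a finite $\mathcal H'\subset\mathcal H$ that approximates every $h\in\mathcal H$ within $\zeta$ under all $D_i$ simultaneously. Refine the partition so that the members of $\mathcal H'$ are constant on its parts.

Given $\mu\in\mathcal P(\widehat{\mathbf D}_N)$, define $\mu'\in\mathcal P(\mathbf D)$ by using, throughout each part, the conditional label frequency of $\mu_i$ on that part. Parts without sample points are labeled arbitrarily. The laws of (part, label) under $\mu_i$ and $\mu_i'$ differ by $o(1)$ almost surely, uniformly in $\mu$. Uniform convergence of the disagreements then gives $\|\mu-\mu'\|\le4\zeta+o(1)$, again uniformly in $\mu$. By bounded convergence,

$$\limsup_N\mathbf E\,G(\widehat{\mathbf D}_N)\le G(\mathbf D)+(2+4L)\zeta.$$

Letting $\zeta\to0$ completes the proof. □

### A.3 The upper bound

*Proof of Theorem 1.* Draw labels $y$ for all points in the pools, including the test point. After shuffling, the labeled pools are i.i.d. samples. The positions of the revealed labels and of the test point are uniform and independent of these samples. The learner therefore plays exactly the game (5), and Lemma 1 gives

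$$\mathbf E\,\mathrm{er}_T(\mathcal A)\le\mathbf E\widehat R+\mathbf E\,\Phi(\widehat{\mathbf P}_y)\le\mathbf E\widehat R+\Phi(\mathbf P)+A/2. \tag{18}$$

An informed learner can simulate $\mathcal A$, so (18) also implies $R^*(\mathbf D)\le\mathbf E\widehat R+A/2$.

For the opposite inequality, take an informed learner $\mathcal A^*$ that attains (4) up to $\zeta>0$. Let $\psi$ be its probability of a mistake, as a function of the labeled source examples and one labeled target example. Then $r=M+1$ and $\bar r=m$. Symmetrising $\psi$ within the groups does not change $F$.

If $\mu\in\mathcal P(\mathbf D)$, then $N_\rho\mu\in\mathcal P(\mathbf D)$ and $\|N_\rho\mu-\mu\|\le\rho$. Applying the guarantee of $\mathcal A^*$ to $N_\rho\mu$ gives

$$G(\mathbf D)\le R^*(\mathbf D)+\zeta+L\rho. \tag{19}$$

Thus the cost of the noise does not grow with the number of labels.

We now turn $\mathcal A^*$ into a strategy for the game. The player first converts the revealed indices of each source into a sample with replacement. When $l$ distinct indices have been used, it repeats a uniformly chosen one of them with probability $l/n$, and otherwise takes the next revealed index. It then flips each label in this sample independently with probability $\rho$ and runs $\mathcal A^*$.

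If the test label were also flipped with probability $\rho$, the probability of a mistake would be exactly $F(N_\rho\widehat{\mathbf P}_y)$. Hence $\widehat R\le G(\widehat{\mathbf D}_n)+\rho$. Combining this with Lemma 5 and (19), and letting $\zeta\to0$, we obtain

$$\mathbf E\widehat R\le R^*(\mathbf D)+2L\rho+C\sqrt{\frac{r\bar r}{\rho n}}+A/2.$$

Choose $\rho=(r\bar r/(L^2n))^{1/3}$. If $\rho\le1/2$, the two middle terms are $O(L\rho)$, and so

$$\mathbf E\widehat R\le R^*(\mathbf D)+A/2+B. \tag{20}$$

If $\rho>1/2$, then $B\ge2L$ for a suitable constant in (7). In that case (20) holds trivially, because $\Phi$ varies by at most $L$ and thus $\widehat R-R^*(\mathbf D)\le1+L$. Inequalities (18) and (20) prove (6).

Finally, replace the $j$-th point of every pool simultaneously. This moves each $\widehat{\mathbf P}_y$ by at most $1/n$ and changes nothing else in (5). So $\widehat R$ changes by at most $L/n$. McDiarmid's inequality and the two bounds on $\mathbf E\widehat R$ give (8). □

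*Proof of Corollary 1.* Put $m'=\lceil CL^2(d+\ln(k+1))/\varepsilon^2\rceil$ and cap every $m_i$ at $m'$. Capping can only increase $\widehat R$. We claim that it increases $R^*(\mathbf D)$ by at most $\varepsilon/2$.

The class $\mathcal H$ is totally bounded in $L_1(D_i)$. The distributions with marginal $D_i$ therefore have a finite $\zeta$-net with respect to the errors $(\mathrm{er}_i(h))_h$ in the supremum norm. For each capped source, an informed learner selects the member $\tilde P_i$ of this net whose errors are closest to the training errors on its $m'$ examples. For all other tasks, let $\tilde P_i=P_i$. By Lemma 1,

$$\mathbf E\|\tilde{\mathbf P}-\mathbf P\|\le\zeta+C\sqrt{(d+\ln(k+1))/m'}.$$

The learner draws $m_i$ fresh examples from $\tilde P_i$ for each capped source and runs a $\zeta$-optimal informed learner for the original budget. Conditionally on $\tilde{\mathbf P}$, its error is at most $\Phi(\tilde{\mathbf P})+R^*(\mathbf D)+\zeta$. The Lipschitz property and $\zeta\to0$ prove the claim.

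Now apply (20) to the capped budget, for which $Mm\le km'^2$, and insert the result into (18). □

### A.4 The lower bound

The next lemma uses interpolation nodes of the kind introduced in [20].

**Lemma 6.** *For every integer $q\ge1$ there are finitely supported distributions $\pi^0,\pi^1$ on $\{0\}\cup[1,400q^2]$ that have equal moments up to order $q$ and satisfy $\pi^0(0)\ge0.99$, $\pi^1(1)\ge0.99$ and $\pi^1(0)=0$.*

*Proof.* Consider the $q+2$ nodes $0$, $1$ and $400l^2$ for $l=1,\dots,q$. The divided-difference weights $\omega(w)\propto1/\prod_{w'\ne w}(w'-w)$ annihilate all polynomials of degree at most $q$. Normalise them so that $\omega(0)=1$. Then

$$\omega(1)=-\prod_{l=1}^q\frac{400l^2}{400l^2-1}\le-1,\qquad|\omega(400l^2)|=\frac2{400l^2-1}\cdot\frac{q!^2}{(q+l)!\,(q-l)!}\le\frac2{399\,l^2}.$$

Hence $\sum_l|\omega(400l^2)|\le0.01$. The positive and negative parts of $\omega$ have the same mass, which is at most $1.01$. Their normalisations are $\pi^0$ and $\pi^1$. □

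*Proof of Theorem 2.* Put $J=10^{-6}km^2$, $q=\lceil4\log_2(km)\rceil$ and $W=400q^2$. Below, $o(1)$ refers to $km\to\infty$, uniformly over $d\ge C\ln(km)$ for a sufficiently large $C$.

*The instances.* Write points as $(v,t,s)\in\mathbb F_2^{d-2}\times\mathbb F_2\times\mathbb F_2$. We call $v$ the *name* of the point and $t$ its *half*. Draw a uniform bit $b$. The target is the single point $x_T=(0,0,1)$, with label $(-1)^b$.

Each half of each source is generated independently as follows. Let $\pi=\pi^1$ if $t=b$, and $\pi=\pi^0$ otherwise.

- For every $w>0$ in the support of $\pi$, create $\mathrm{Poi}(J\pi(w)/w)$ *cells* of weight $w$.
- Each cell receives an independent uniform name $v$ and puts mass $w/2$ on each of $(v,t,0)$ and $(v,t,1)$.
- Additional mass $J\pi(0)$, called *dust*, is spread uniformly over the half.

The marginal $D_i$ is the normalised sum of the two halves. Draw $a_i\in\mathbb F_2^{d-2}$ uniformly and independently. Source $i$ labels the points of its cells by $(-1)^{\langle a_i,v\rangle+ts}$, and all other points by the parity

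$$h_i(v,t,s)=(-1)^{\langle a_i,v\rangle+bs}.$$

Let $\mathcal E$ be the event that, in every source, the cells have distinct names and the total weight of each of the following three groups is within $J/1000$ of its mean: the cells of weight $1$ in half $b$, the other cells in half $b$, and the cells in half $1-b$.

Each such total $X$ satisfies $\ln\mathbf Ee^{\theta(X-\mathbf EX)}\le\theta^2JW$ for $|\theta|\le1/W$. It therefore deviates by more than $J/1000$ with probability at most $2e^{-cJ/W}$. If no total deviates, each source has at most $2J$ cells. Consequently

$$\Pr(\mathcal E^c)\le6ke^{-cJ/W}+4kJ^2\,2^{2-d}=o(1).$$

Our family consists of the instances in $\mathcal E$. For these, the unnormalised mass of every source lies in $[1.997J,2.003J]$. The parity $h_i$ is correct on the target, and on source $i$ it errs only on cells of half $1-b$. These cells have total weight at most $0.011J$ and cover an $o(1)$ fraction of the dust. Hence $\lambda_{Ti}\le0.01$.

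*Part (a).* Fix the marginals of an instance and let the labels be arbitrary. Let $X_i$ be the set of points in the weight-$1$ cells of half $b$ of source $i$. This set is closed under adding $x_T$ and has at most $3J$ elements. The marginal $D_i$ is uniform on it and gives it mass $p_i\ge0.49$. Define the symmetric kernel

$$\phi_i\big((x,y),(x',y')\big)=\frac{|X_i|}{p_i^2}\,yy'\,[\![x\in X_i,\ x'=x+x_T]\!].$$

Let $V_i$ be its average over all pairs of labeled examples of source $i$, and let $V=\frac1k\sum_iV_i$. The informed learner clips $V$ to $[-1,1]$ and predicts a random sign with that mean.

We have $\mathbf E\phi_i^2=|X_i|/p_i^2\le13J$. The conditional mean of $\phi_i$ given one argument has second moment at most $1/p_i$. By the variance formula for U-statistics of order two, for large $km$,

$$\operatorname{Var}V\le\frac1k\left(\frac9m+\frac{52J}{m^2}\right)\le10^{-4}. \tag{21}$$

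Let $x$ be uniform on $X_i$. Let $y,y'$ be conditionally independent source labels at $x$ and $x+x_T$, and let $y_T$ be an independent target label. Then $\mathbf EV_i=\mathbf E[yy']\in[-1,1]$. Every parity $h$ satisfies $h(x)h(x+x_T)=h(x_T)$, so

$$\frac{1-\mathbf Ey_T\,\mathbf EV_i}2=\Pr\{yy'\ne y_T\}\le\mathrm{er}_T(h)+\frac2{p_i}\,\mathrm{er}_i(h).$$

The left-hand side is therefore at most $5\lambda_{Ti}$. Averaging over $i$ and using (21) shows that the learner has error at most $5\bar\lambda+0.005$.

*Part (b).* Put $\tau=q/(4eW)$. For a suitable $c$, the assumption on $n$ implies $n\le\tau J$. We show that the laws of the learner's data given $b=0$ and given $b=1$ are at total variation distance $o(1)$. Here we do not condition on $\mathcal E$.

The sample of a source can be generated as follows. Every cell of weight $w$ emits $\mathrm{Poi}(\tau w)$ points, and the dust emits $\mathrm{Poi}(\tau J\pi^0(0))$ points. The points are put in random order and the first $n$ are kept. If there are too few, fresh draws from $D_i$ are added. On $\mathcal E$ the number of emitted points is Poisson with mean at least $1.99\tau J$, and $\tau J/\ln(km)\to\infty$. So with probability $1-o(1)$ no source needs fresh draws.

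A *cluster* is either the collection of points emitted by one cell or a single dust point. Given $b$, the numbers of clusters of size $l\ge1$ are independent over sizes, halves and sources. They are Poisson with means

$$\tau J\ \mathbf E_{w\sim\pi}\left[e^{-\tau w}\frac{(\tau w)^{l-1}}{l!}\right], \tag{22}$$

where the term $w=0$ accounts for the dust.

Expand (22) in powers of $w$. The terms of degree at most $q$ agree for $\pi^0$ and $\pi^1$. Summed over $l$, the absolute differences of the means are therefore at most

$$\tau J\sum_{p>q}\frac{(2\tau W)^p}{p!}\le\tau J\sum_{p>q}\left(\frac{2e\tau W}p\right)^p\le\tau J\,2^{-q}.$$

The total variation distance between two Poisson laws is at most the difference of their means. Over all $2k$ halves, the cluster counts under the two values of $b$ are thus at distance at most $2k\tau J2^{-q}=o(1)$.

Given the counts, the clusters have independent uniform names and the points have independent uniform coordinates $s$, whatever the value of $b$. It remains to examine the labels.

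With probability $1-O(kJ^22^{-d})$, no dust point has the name of a cell of its source. We may therefore assume that all dust points are labeled by $h_i$. In each source at most $d/2$ clusters contain a labeled point. Their names are linearly independent in every source, except with probability at most $k2^{2-d/2}=o(1)$.

Condition on everything but the vectors $a_i$, and assume this independence. The bits $\langle a_i,v\rangle$ of these clusters are then independent and uniform. A dust cluster is a single point, so adding $bs$ instead of $ts$ to its bit does not change the law. Hence the observed labels are distributed as $(-1)^{u+ts}$, with one independent uniform bit $u$ per cluster. This law depends neither on $b$ nor on which clusters are dust.

It follows that every learner mislabels $x_T$ with probability at least $1/2-o(1)$ on the random instance. This remains true conditionally on $\mathcal E$, and so it holds for some member of the family. □

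### A.5 The remaining statements

The remaining lower bounds use the class of coordinate functions $h_l(x)=x_l$ on $\{-1,1\}^N$ with $N=2^d$, which has VC-dimension $d$. We call a source *trivial* if it is the point mass at $(1,\dots,1)$ with label $1$.

We also use the usual second-moment argument. Suppose that $N'$ laws have densities $\Lambda_l$ with respect to a law $Q$. Suppose also that under $Q$, conditionally on the labels, these densities are independent with mean one. Then the uniform mixture of the laws satisfies

$$\mathrm{TV}(\text{mixture},Q)\le\frac12\sqrt{\max_l\mathbf E_Q\Lambda_l^2\,\big/\,N'}. \tag{23}$$

*Proof of Corollary 2.* The upper bound is (9).

For the lower bound, first let $km\ge C$. Follow the learner of Theorem 2(a) with probability $1/5$, and toss a fair coin otherwise. This shows that $R^*(\mathbf D)\le0.402$ on the family of Theorem 2. By Theorem 2(b), every learner with $n\le ckm^2/\ln(km)$ has $\mathbf E\,\mathrm{er}_T-\bar\lambda\ge0.48$ on some member. Hence $n^*>ckm^2/\ln(km)$.

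It remains to show that $n^*>d$, which also covers bounded $km$. Let all sources be trivial. For $l\in[N]$, let the target have independent coordinates, where coordinate $l$ equals $-1$ with probability $1/2$ and every other coordinate does so with probability $1/4$.

An informed learner can predict $x_l$ with probability $1/3$ and $1$ otherwise. It then disagrees with every hypothesis with probability exactly $1/3$. By the triangle inequality, $R^*(\mathbf D)\le1/3$.

Now let $h_l$ label the target, so that $\bar\lambda=0$, and let $l$ be uniform. Consider the joint law of $S_T^u$, the test point and its label. Let $Q$ be the law in which all coordinates equal $-1$ with probability $1/4$ and the test label is an independent fair sign. Then (23) applies with $\mathbf E_Q\Lambda_l^2\le4(4/3)^n$. For $n\le d$ the distance is at most $(2/3)^{d/2}$, which is at most $0.01$ because $d\geq C\ln 2$. Every learner has error $1/2$ under $Q$, and therefore error at least $0.49>1/3+1/20$ for some $l$. □

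*Proof of Theorem 3.* (a) As in (18), the error of the pool learner is at most $\mathbf E\widehat R$. Let $\psi_h$ be the probability of a mistake of a $\zeta$-optimal informed learner when $h$ provides all labels, viewed as a function of the $km+1$ points involved. Using this learner as a strategy shows that $\widehat R\le\sup_hU(\psi_h)$, where $U$ averages over all tuples of distinct indices.

Shuffle the pools and cut them into $s=\lfloor n/m\rfloor$ disjoint blocks, each with $m$ points per source and one target point. Then $U(\psi_h)$ is the expectation, over the shuffle, of the average of $\psi_h$ over the blocks. By Jensen's inequality, $\mathbf E\widehat R$ is at most the expected supremum of this average over $s$ i.i.d. blocks.

Each $\psi_h$ has mean at most $R_0^*(\mathbf D)+\zeta$. By Sauer's lemma, $\mathcal H$ induces at most $((k+1)n+1)^d$ labelings of the pools. Symmetrisation and the maximal inequality for finite classes [11] give

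$$\mathbf E\widehat R\le R_0^*(\mathbf D)+\zeta+C\sqrt{d\ln(2kn)/s}.$$

Since $s\ge n/(2m)$ and $\zeta$ is arbitrary, (a) follows.

(b) Let the target be the point mass at a vector $(b_l)_{l\le N}$ with equally many entries of each sign, and put $\gamma=\sqrt{10/m}\le1/2$. A *clean* source has independent coordinates with means $b_l\gamma$.

For $b\in\{-1,1\}$, choose $l$ uniformly among the coordinates with $b_l=b$, and let $h_l$ label all tasks. Sources 1 and 2 are clean, except that coordinate $l$ has mean $\gamma$ in source 1 and mean $-\gamma$ in source 2. The remaining sources are trivial.

One of the first two sources is clean. Whichever hypothesis provides the labels, the majority of its $m$ labels equals the target label with probability at least $1-e^{-m\gamma^2/2}=1-e^{-5}$. Hence $R_0^*(\mathbf D)\le0.01$.

Let $Q$ be the law in which both sources are clean and their labels are independent of the points, with means $\gamma$ and $-\gamma$ respectively. In $\mathbf E_Q\Lambda_l^2$, each of the $2m$ labeled points contributes a factor of at most $4$. Each unlabeled point of the modified source contributes $1+4\gamma^2/(1-\gamma^2)\le e^{54/m}$. Thus

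$$\mathbf E_Q\Lambda_l^2\le16^me^{54n/m}\le2^{d/2}e^{0.27d}.$$

Apply (23) with $N'=2^{d-1}$ and $d\ge320$. For both values of $b$ the data are within distance $0.01$ of $Q$, so every learner has average error at least $0.49$. □
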